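# A hold-out proof of the risk bound for non-convex scenario optimization with constraint relaxation

Claude

*Autonomous unpublished manuscript*

***Abstract*— In scenario optimization with constraint relaxation, the risk of the solution can be bounded from the data that were used to compute it. Garatti and Campi established such a bound without convexity, assuming i.i.d. scenarios, existence of the solution and a fixed rule to break ties. We give a short, self-contained proof of their theorem, under the same assumptions and with the same constants. Every proper subset of the scenarios is used for design and validated on its complement, the validation scores are averaged, and Markov's inequality is applied once. The proof needs no duality, no recursion on the sample size, and no separate treatment of atoms or degenerate problems. The same argument recovers the known upper bounds for consistent decision maps, for preferent compressions, and for all non-positive constraint levels at once.**

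## I. Introduction

The scenario approach [1] turns a sample of uncertainty instances into a decision and certifies the decision without further data. The instances $\delta_1,\dots,\delta_N$, called scenarios, are drawn independently from a probability space $(\Delta,\mathcal D,\mathbb P)$ that the designer does not know. When constraints may be violated at a price $\rho\ge0$, the decision is obtained from the program

$$
\begin{aligned}
\min_{x\in\mathcal X,\ \xi_i\ge0}\quad & c(x)+\rho\sum_{i=1}^N\xi_i\\
\text{subject to:}\quad & f(x,\delta_i)\le\xi_i,\quad i=1,\dots,N.
\end{aligned}
\tag{1}
$$

Let $x_N^*$ be the $x$ component of its solution. The quantity to be certified is the risk $V(x_N^*)$, where

$$
V(x):=\mathbb P\{\delta:\ f(x,\delta)>0\}.
$$

Garatti and Campi [2] proved that $V(x_N^*)\le\epsilon(s_N^*)$ with confidence $1-\beta$. Here $\epsilon$ is a known function, and $s_N^*$ counts the violated scenarios together with those further needed to reproduce $x_N^*$. Earlier results for (1) required convexity and a condition on $\mathbb P$ [3], [4]. The proof in [2] is a reduction: the solution is augmented with the number of violated constraints, three consistency properties are checked, and a general theorem from [5] is invoked (see also [6]). The difficulty lies in that theorem. Its counterpart for preferent compression functions was proved in [7] by dualizing an infinite-dimensional linear program.

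The simplest earlier proof of such a bound that we know is due to Paccagnan and Tirlea [8, Sec. 4.1]. They partition the outcomes according to which sub-sample is the compression, form by symmetry a triangular array of probabilities, and combine an inequality along its rows with a recursion along its columns. The partition requires $\mathbb P$ to have no atoms, and a further argument lifts this restriction. To reach (1) from their result, one must still build a compression function. This means choosing, coherently across sample sizes, one of the sub-samples that reproduce the solution. By another route, Calafiore [9] obtains $\epsilon$ as a case of a sharp bound for LP-type rules, which he derives from a finite-population theorem by passing to the limit.

The contribution of this paper is a direct proof that dispenses with all these steps. We write down one non-negative random variable whose mean is at most $1$, and observe that it exceeds $1/\beta$ whenever the bound fails.

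The ingredients are classical. Validating a sub-sample on its complement goes back to Littlestone and Warmuth [10]. Bousquet et al. [11] and Hanneke and Kontorovich [12] used the fact that, for a stable scheme, any set containing the compression can serve for design, and took a union bound over a family of such sets. A leave-one-out form of the idea appears in [9, eq. (8)]. Averaging variables of mean at most $1$ before applying Markov's inequality is the standard way to combine e-values [13]. What we believe to be new is the observation that the average over all splits yields exactly the function $\epsilon$. The bounds themselves are not new.

## II. Main results

The setup is that of [2]. The set $\mathcal X$ and the real functions $c$ and $f$ are arbitrary, $N\ge1$, and $[N]:=\{1,\dots,N\}$. For $I\subseteq[N]$, consider (1) with only the scenarios indexed by $I$. Eliminating the $\xi_i$'s leaves the minimization of

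$$
F_I(x):=c(x)+\rho\sum_{i\in I}\max\{f(x,\delta_i),0\}.
$$

We assume that the minimum is attained and that a fixed total order on $\mathcal X$ singles out a most preferred minimizer, denoted by $x_I$. Thus $x_N^*=x_{[N]}$. As in [2], measurability is taken for granted; it suffices that each $f(x_I,\delta)$ be jointly measurable in $(\delta_i)_{i\in I}$ and $\delta$.

### A. The bound on the risk

Fix $\beta\in(0,1)$. For $k=0,\dots,N-1$, let $\epsilon(k)$ be the solution in $(0,1)$ of

$$
\binom Nk(1-v)^{N-k}=\frac\beta N\sum_{m=k}^{N-1}\binom mk(1-v)^{m-k},
\tag{2}
$$

and let $\epsilon(N)=1$. As in [7], we rewrite (2) as

$$
\Psi_k(v):=\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-v)^{m-N}=\frac1\beta .
\tag{3}
$$

The function $\Psi_k$ increases strictly and continuously from $\Psi_k(0)\le1$ to $\Psi_k(1)=+\infty$, so the solution exists and is unique.

Call $J\subseteq[N]$ a *support* if

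(i) $J$ contains every $i$ such that $f(x_N^*,\delta_i)>0$;

(ii) $x_J=x_N^*$.

*Theorem 1* ([2, Theorem 1]): Under the above assumptions, with probability at least $1-\beta$, the inequality $V(x_N^*)\le\epsilon(|J|)$ holds for every support $J$. In particular, if $s_N^*$ is the size of a support, minimal or not, then

$$
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}\le\beta. \qquad\star
$$

*Proof:* Given in Section III-A. ■

### B. The bound at all non-positive levels

For $\ell\le0$, let $V(x,\ell):=\mathbb P\{\delta: f(x,\delta)>\ell\}$. Call $J$ an *$\ell$-support* if $x_J=x_N^*$ and $J$ contains every $i$ such that $f(x_N^*,\delta_i)>\ell$.

*Theorem 2:* Under the same assumptions, with probability at least $1-\beta$, the inequality $V(x_N^*,\ell)\le\epsilon(|J|)$ holds for every $\ell\le0$ and every $\ell$-support $J$. ⋆

*Proof:* Given in Section III-B. ■

This contains [2, Theorem 2], where $\ell$ is one of the non-positive values $f(x_N^*,\delta_i)$ and the count is the size of an $\ell$-support that includes a scenario attaining $\ell$. That all levels can share one confidence parameter was shown by Calafiore [14, Theorem 1], for general nested tests. We include Theorem 2 to show that the second result of [2] is also within reach of the method. It plays no role in the proof of Theorem 1.

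## III. Proofs

### A. Proof of Theorem 1

The probabilistic part of the proof makes no reference to optimization.

*Lemma 1:* For each $I\subseteq[N]$, let $B_I\subseteq\Delta$ be a set determined, measurably, by the scenarios $(\delta_i)_{i\in I}$. Call $J$ *stable* if

$$
\delta_i\notin B_J\ \text{ for all } i\notin J,\qquad\text{and}\qquad B_I=B_J\ \text{ for all } I\supseteq J .
$$

With probability at least $1-\beta$, every stable $J$ satisfies $\mathbb P(B_J)\le\epsilon(|J|)$. ⋆

*Proof:* Write $v_I:=\mathbb P(B_I)$. Say that $I\ne[N]$ *passes* if $\delta_i\notin B_I$ for all $i\notin I$, and give it the score

$$
T_I:=\begin{cases}(1-v_I)^{|I|-N}&\text{if $I$ passes},\\ 0&\text{otherwise},\end{cases}
$$

with $1/0=+\infty$. Conditionally on $(\delta_i)_{i\in I}$, the set $I$ passes with probability $(1-v_I)^{N-|I|}$. The conditional mean of $T_I$ is therefore $1$ if $v_I<1$, and $0$ if $v_I=1$. Hence the average

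$$
W:=\frac1N\sum_{m=0}^{N-1}\binom Nm^{-1}\sum_{|I|=m}T_I
$$

has mean at most $1$, and Markov's inequality gives $\mathbb P^N\{W>1/\beta\}\le\beta$.

Suppose that a stable $J$ of size $k$ has $v_J>\epsilon(k)$, which forces $k<N$. Every $I\ne[N]$ that contains $J$ passes and has $v_I=v_J$. Among the sets of size $m\ge k$, the fraction that contain $J$ is $\binom{N-k}{m-k}/\binom Nm=\binom mk/\binom Nk$. Keeping only these sets in $W$, and using (3), we obtain

$$
W\ \ge\ \Psi_k(v_J)\ >\ \Psi_k(\epsilon(k))\ =\ 1/\beta. \qquad\blacksquare
$$

The only fact needed about (1) is that adding satisfied constraints does not move the solution:

$$
J\subseteq I\ \text{ and }\ f(x_J,\delta_i)\le0\ \text{ for all } i\in I\setminus J\quad\Longrightarrow\quad x_I=x_J .
\tag{4}
$$

Indeed, $F_I\ge F_J$ everywhere, with equality at $x_J$. So $x_J$ minimizes $F_I$, and every minimizer of $F_I$ also minimizes $F_J$. Being the preferred minimizer of $F_J$, the point $x_J$ is then the preferred minimizer of $F_I$.

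Now take $B_I:=\{\delta: f(x_I,\delta)>0\}$. If $J$ is a support, then $x_J=x_N^*$ satisfies every constraint outside $J$, and (4) gives $x_I=x_J$ for all $I\supseteq J$. Thus $J$ is stable and $\mathbb P(B_J)=V(x_N^*)$. Lemma 1 concludes the proof. □

*Remark 1 (Why degeneracy plays no role):* An argument that partitions the outcomes needs exactly one support for each sample. Here we only bound a sum of non-negative terms from below, and one support suffices for that. Further supports, whether they come from repeated scenarios or from redundant constraints, can only add to $W$. ⋆

*Remark 2 (The general theorems):* Lemma 1 also gives the upper bounds of [5] and [7].

In [5], the decision $z_I$ does not depend on the order of the scenarios, and it is left unchanged by adding scenarios if and only if it satisfies all of them. Let $B_I$ be the set of the $\delta$'s that $z_I$ does not satisfy. If $z_J=z_{[N]}$, then $z_J$ satisfies every scenario outside $J$, so that $z_I=z_J$ for all $I\supseteq J$. Hence $J$ is stable, and [5, Theorem 1] follows.

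In [7], a map $\mathsf c$ assigns a sub-multiset to each multiset $U$, and preference means that $\mathsf c(U')=\mathsf c(U)$ whenever $\mathsf c(U)\subseteq U'\subseteq U$. Let $U_I$ be the multiset of the scenarios indexed by $I$, and let $B_I:=\{\delta:\mathsf c(\mathsf c(U_I)\cup\{\delta\})\ne\mathsf c(U_I)\}$. Take any $J$ with $U_J=\mathsf c(U_{[N]})$. Preference gives $\mathsf c(U_I)=U_J$ for all $I\supseteq J$, so $B_I=B_J$. The case $I=J\cup\{i\}$ shows that $\delta_i\notin B_J$ for $i\notin J$. Hence $J$ is stable, and the bound on the probability of change of compression, [7, Theorem 4], follows, with or without atoms. ⋆

### B. Proof of Theorem 2

We follow the idea in [14] of selecting one error in a way that survives the deletion of scenarios, and then apply Lemma 1.

Say that a level $\ell\le0$ *fails in $I$, with witness $J\subseteq I$,* if

$$
f(x_J,\delta_i)\le\ell\ \text{ for all } i\in I\setminus J,\qquad\text{and}\qquad V(x_J,\ell)>\epsilon(|J|).
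$$

In this case $x_J=x_I$, by (4). We must show that the probability that some level fails in $[N]$ is at most $\beta$.

First restrict the levels to a finite set $L$. Let $\ell_I$ be the largest level in $L$ that fails in $I$, or $0$ if there is none. Put $B_I:=\{\delta:f(x_I,\delta)>\ell_I\}$, which depends only on the scenarios indexed by $I$.

Suppose that some level in $L$ fails in $[N]$. Let $\ell=\ell_{[N]}$, let $J$ be a witness for it, and take any $I\supseteq J$. Then $x_I=x_N^*$ by (4), and $\ell$ fails in $I$ with the same witness, so $\ell_I\ge\ell$. Conversely, let $J'$ be a witness for $\ell_I$ in $I$. Then $x_{J'}=x_I=x_N^*$, and $f(x_N^*,\delta_i)\le\ell\le\ell_I$ for all $i\notin I$. Thus $J'$ is also a witness for $\ell_I$ in $[N]$, which gives $\ell_I\le\ell$.

It follows that $B_I=\{\delta:f(x_N^*,\delta)>\ell\}$ for all $I\supseteq J$. Hence $J$ is stable and $\mathbb P(B_J)>\epsilon(|J|)$. By Lemma 1, this happens with probability at most $\beta$.

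Letting $L$ increase to the set of non-positive rationals extends the estimate to all rational levels. Finally, $V(x,\cdot)$ is right-continuous, so if a level $\ell<0$ fails, all slightly larger levels fail with the same witness, and one of them is rational. □

## IV. An example

One may suspect that Markov's inequality is too crude a tool. The following instance of (1) shows that it loses nothing in the worst case. It adapts the order-statistics construction by which Paccagnan and Tirlea [8] proved tightness for compressions; see [9] for linear programs.

The ratio $\binom mk/\binom Nk$ is non-increasing in $k$, so $\Psi_{k+1}\le\Psi_k$ and $\epsilon$ is non-decreasing. Choose $\eta>0$ so small that $t_k:=\epsilon(k)+\eta<1$ for all $k<N$, and put $t_N:=1$. Let $\delta$ be uniform on $(0,1)$, $\mathcal X=\{0,\dots,N\}$, $\rho=1$, and

$$
c(x)=-\big(x+\tfrac12\big)w_x,\qquad f(x,\delta)=w_x\mathbf 1_{\delta\le t_x},\qquad w_x=(2N+2)^{-x}.
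$$

With $n_I(x):=\#\{i\in I:\delta_i\le t_x\}$, we have $F_I(x)=w_x\big(n_I(x)-x-\tfrac12\big)$. Let $y$ be the first $x$ such that $n_I(x)\le x$. Then $F_I$ is positive before $y$, at most $-w_y/2$ at $y$, and larger than $-w_y/2$ after $y$. So $x_I=y\le|I|$. For $I\ne[N]$ this gives $V(x_I)<1$, and therefore the variable $W$ of Section III-A has mean exactly $1$.

Let $k=x_N^*$ and $J=\{i:\delta_i\le t_k\}$. Since $n_{[N]}$ is non-decreasing, the minimality of $k$ gives $|J|=k$. Since $n_J=n_{[N]}$ on $\{0,\dots,k\}$, we also have $x_J=k$. By (4), the sets that pass are exactly the proper subsets of $[N]$ that contain $J$. Hence $W=\Psi_k(t_k)$ if $k<N$, and $W=0$ if $k=N$.

The smallest support has size $s_N^*=k$ and the risk is $t_k$, so the bound fails exactly when $k<N$. Taking the mean of $W$ yields

$$
\mathbb P^N\{V(x_N^*)>\epsilon(s_N^*)\}\ \ge\ \frac1{\max_{j<N}\Psi_j(t_j)}\ \longrightarrow\ \beta\qquad\text{as }\eta\to0 .
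$$

In the limit, $W$ takes only the values $0$ and $1/\beta$, which is the equality case of Markov's inequality.

## References

[1] M. C. Campi and S. Garatti, *Introduction to the Scenario Approach*. SIAM, 2018.

[2] S. Garatti and M. C. Campi, "Scenario optimization with constraint relaxation in a non-convex setup: a flexible and general framework for data-driven design," in *Proc. 62nd IEEE Conference on Decision and Control*, Singapore, 2023.

[3] S. Garatti and M. C. Campi, "Risk and complexity in scenario optimization," *Mathematical Programming*, vol. 191, no. 1, pp. 243–279, 2022.

[4] M. C. Campi and S. Garatti, "A theory of the risk for optimization with relaxation and its application to support vector machines," *Journal of Machine Learning Research*, vol. 22, no. 288, pp. 1–38, 2021.

[5] S. Garatti and M. C. Campi, "The risk of making decisions from data through the lens of the scenario approach," *IFAC-PapersOnLine*, vol. 54, no. 7, pp. 607–612, 2021.

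[6] S. Garatti and M. C. Campi, "Non-convex scenario optimization," *Mathematical Programming*, 2024, doi:10.1007/s10107-024-02074-3.

[7] M. C. Campi and S. Garatti, "Compression, generalization and learning," *Journal of Machine Learning Research*, vol. 24, 2023.

[8] D. Paccagnan and M. Tirlea, "Preferent compression bounds are tight," arXiv:2609.36030, 2026.

[9] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[10] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," technical report, University of California, Santa Cruz, 1986.

[11] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. Conference on Learning Theory*, 2020.

[12] S. Hanneke and A. Kontorovich, "Stable sample compression schemes: new applications and an optimal SVM margin bound," in *Proc. Algorithmic Learning Theory*, 2021.

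[13] V. Vovk and R. Wang, "E-values: calibration, combination and applications," *Annals of Statistics*, vol. 49, no. 3, pp. 1736–1754, 2021.

[14] G. C. Calafiore, "Simultaneous risk certification and robustness to distributional shift for scenario decisions," arXiv:2612.41884.
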